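# A Short Proof of the Performance Bound for Direct Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-sample performance bound of Lazaric, Ghavamzadeh, and Munos (2016) for direct policy iteration. The proof treats a state and its rollouts as one observation, and controls the learned policy through a product of linear factors whose average over sample swaps is exactly one. It needs no covering numbers, and its only tail inequality is Markov's. We obtain the weighted $L_1$-bound under the original assumptions, with a smaller constant and with one of the two estimation terms removed. The original theorem also asserts an $L_\infty$-bound. We show by a two-state example that this assertion is false as stated, and we prove a corrected version.

**Keywords:** reinforcement learning, classification-based policy iteration, finite-sample analysis, VC-dimension.

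## 1. Introduction

*Policy iteration* (Howard, 1960) solves a Markov decision process (MDP) by repeatedly replacing a policy with one that is greedy for its action-values. In a large state space, these values can be estimated by simulation at a few states, and a classifier can extend the preferred actions to the others (Lagoudakis and Parr, 2003; Fern et al., 2004). *Direct policy iteration* (DPI) is the variant in which the classifier pays for each mistake the action-value that it loses (Lazaric et al., 2010). Theorem 7 of Lazaric, Ghavamzadeh, and Munos (2016), henceforth LGM, bounds the suboptimality of DPI after $K$ iterations for any policy space of finite VC-dimension.

The proof in LGM separates the randomness of the states from that of the rollouts. It requires **1)** Pollard's inequality and a covering argument for the states, **2)** an extension of that inequality to non-identically distributed variables and a second covering argument for the rollouts, **3)** a seven-step comparison that joins the two, and **4)** a propagation of the errors across iterations. Among later analyses, Scherrer et al. (2012, Lemma 4) keep the same two estimation terms. Farahmand et al. (2014) treat more general algorithms through local Rademacher complexities, and Scherrer (2014) takes the error at each iteration as given.

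In this paper, we replace the first three items with one elementary lemma and a one-line chain of inequalities, and we shorten the fourth. There are two ideas. First, the pairs formed by a state and its rollout estimates are already i.i.d., so the two sources of randomness need not be separated. This viewpoint is standard in one-step policy learning (see e.g., Athey and Wager, 2021). Second, we apply the double-sample argument of Vapnik and Chervonenkis (1971) to a product $\prod_i(1+u_i)$. Such products, and the inequality $\log(1+u)\ge u-u^2$ that accompanies them, come from the betting approach to concentration (Waudby-Smith and Ramdas, 2024; Jang et al., 2023).

The closest arguments we know symmetrize an exponential moment (Catoni, 2004; Portier, 2026). Portier's elementary proof of VC inequalities, for instance, introduces the second sample by Jensen's inequality and then uses a sub-Gaussian bound for random signs.[^1] Because our product is affine in each factor, both steps become identities.

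Sections 2 and 3 fix the notation and recall the algorithm. Section 4 and the two short proofs in Appendix A contain the whole proof of the $L_1$-bound. Section 5 refutes and corrects the $L_\infty$-bound, Section 6 covers more than two actions, and Section 7 concludes.

[^1]: In the special case of sets that contain no sample point, Portier computes the average over signs exactly, and each pattern contributes at most one. This is close in spirit to Lemma 2 below.

## 2. Preliminaries

We use the setting of LGM. The MDP has a state space $\mathcal X\subset\mathbb R^d$, a finite action set $\mathcal A$, rewards with $|r(x,a)|\le R_{\max}$, transitions $p(\cdot|x,a)$, and a discount factor $\gamma\in(0,1)$. A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. Its kernel is $P^\pi(dy|x)=p(dy|x,\pi(x))$, and the Bellman operators are

$$\mathcal T^\pi V=r(\cdot,\pi(\cdot))+\gamma P^\pi V,\qquad (\mathcal TV)(x)=\max_{a}\Big[r(x,a)+\gamma\int p(dy|x,a)V(y)\Big].$$

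Their fixed points are $V^\pi$ and $V^*$. We set $Q^\pi(x,a)=r(x,a)+\gamma\int p(dy|x,a)V^\pi(y)$ and define $Q^*$ from $V^*$ in the same way. All four functions are bounded by $Q_{\max}=R_{\max}/(1-\gamma)$. We write $P^*$ for the kernel of an optimal policy $\pi^*$, and $\mathcal G\pi$ for a policy that maximizes $Q^\pi(x,\cdot)$ at every $x$.

The *growth function* $S_\Pi(n)$ of a policy space $\Pi$ is the largest number of vectors $(\pi(x_1),\dots,\pi(x_n))$, $\pi\in\Pi$, over all choices of $n$ states. For two actions, the *VC-dimension* of $\Pi$ is the largest $h$ with $S_\Pi(h)=2^h$.

Throughout, $\delta\in(0,1)$ and $K\ge1$. As usual in VC theory, we assume that the selected policy and the set of action vectors realized on a sample depend measurably on that sample.

## 3. The DPI Algorithm

DPI starts from any $\pi_0\in\Pi$. Iteration $k$ consists of three steps.

1. Draw fresh states $x_1,\dots,x_N$ i.i.d. from a distribution $\rho$.
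2. For each $x_i$ and each action $a$, simulate $M$ independent trajectories of length $H$ that take $a$ at $x_i$ and then follow $\pi_k$. Let $\widehat Q^{\pi_k}(x_i,a)$ be their average discounted return.
3. Choose $\pi_{k+1}\in\Pi$ to minimize $\sum_i\big[\max_a\widehat Q^{\pi_k}(x_i,a)-\widehat Q^{\pi_k}(x_i,\pi(x_i))\big]$, or equivalently to maximize $\sum_i\widehat Q^{\pi_k}(x_i,\pi(x_i))$. Ties are broken arbitrarily.

Summing geometric series gives the only two bounds on the rollouts that we need:

$$|\widehat Q^{\pi_k}(x_i,a)|\le Q_{\max},\qquad \Big|\mathbb E\big[\widehat Q^{\pi_k}(x_i,a)\,\big|\,x_i,\pi_k\big]-Q^{\pi_k}(x_i,a)\Big|\le\gamma^HQ_{\max}.\tag{1}$$

**Definition 1** *The loss and the expected error of a policy $\pi'$ relative to $\pi$ are*

$$\ell_\pi(x;\pi')=\max_aQ^\pi(x,a)-Q^\pi(x,\pi'(x)),\qquad \mathcal L_\pi(\rho;\pi')=\int\ell_\pi(x;\pi')\,\rho(dx).$$

Both quantities lie in $[0,2Q_{\max}]$, and $\ell_\pi(\cdot;\pi')=\mathcal TV^\pi-\mathcal T^{\pi'}V^\pi$.

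## 4. Finite-sample Analysis of DPI

Theorem 4 bounds the error of one iteration, and Theorem 6 bounds the suboptimality of the final policy. Both involve a single estimation term,

$$\epsilon(\delta)=8Q_{\max}\sqrt{\frac1N\log\frac{S_\Pi(2N)}{\delta}}.$$

### 4.1 Error Bound at Each Iteration

For a fixed policy, the product in the next lemma has mean one. The lemma says that choosing the policy after seeing the data raises this mean to at most $S_\Pi(2N)$.

**Lemma 2** *Let $Z_i=(x_i,q_i)$, $1\le i\le N$, be i.i.d. pairs with $x_i\in\mathcal X$. Let $f(z,a)$ be measurable with $|f|\le1/2$, and put $m(\pi)=\mathbb E f(Z_1,\pi(x_1))$ for each fixed $\pi$. Then any policy $\widehat\pi\in\Pi$ chosen from the data satisfies*

$$\mathbb E\prod_{i=1}^N\Big(1+m(\widehat\pi)-f\big(Z_i,\widehat\pi(x_i)\big)\Big)\le S_\Pi(2N).$$

We also need the classical count of Sauer (1972) and Shelah (1972).

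**Lemma 3** *If $|\mathcal A|=2$ and $\Pi$ has VC-dimension $h$, then $S_\Pi(n)\le\sum_{j\le h}\binom nj$. For $n\ge h$, this sum is at most $(en/h)^h$, read as $1$ when $h=0$.*

Both lemmas are proved in Appendix A.

**Theorem 4** *At any iteration $k$, with probability at least $1-\delta$,*

$$\mathcal L_{\pi_k}(\rho;\pi_{k+1})\le\inf_{\pi\in\Pi}\mathcal L_{\pi_k}(\rho;\pi)+\epsilon(\delta)+2\gamma^HQ_{\max}.$$

**Remark (role of the rollouts).** The bound does not involve $M$. The proof uses independence only across sampled states, so rollouts from the same state may share their random numbers.

**Proof** Condition on the earlier iterations, and write $\mathcal L=\mathcal L_{\pi_k}(\rho;\cdot)$ and $\widehat\pi=\pi_{k+1}$. Define $\lambda>0$ by $N\lambda^2=\log(S_\Pi(2N)/\delta)$, so that $\epsilon(\delta)=8Q_{\max}\lambda$. Since $0\le\mathcal L\le2Q_{\max}$, we may assume $\lambda\le1/4$.

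The pairs $Z_i=(x_i,\widehat Q^{\pi_k}(x_i,\cdot))$ are i.i.d. in $\mathcal X\times[-Q_{\max},Q_{\max}]^{\mathcal A}$. Fix $\pi^\circ\in\Pi$ and, in the notation of Lemma 2, take

$$f\big((x,q),a\big)=\frac{\lambda}{4Q_{\max}}\big[q(\pi^\circ(x))-q(a)\big],\qquad u_i=m(\widehat\pi)-f\big(Z_i,\widehat\pi(x_i)\big).$$

Then $|f|\le\lambda/2$ and $|u_i|\le\lambda$. With probability at least $1-\delta$,

$$\frac{N\lambda}{4Q_{\max}}\Big[\mathcal L(\widehat\pi)-\mathcal L(\pi^\circ)-2\gamma^HQ_{\max}\Big]\overset{(a)}{\le}Nm(\widehat\pi)\overset{(b)}{\le}\sum_iu_i\overset{(c)}{\le}\log\prod_i(1+u_i)+N\lambda^2\overset{(d)}{\le}2N\lambda^2.$$

**(a)** By Equation 1, this holds for every fixed policy in place of $\widehat\pi$, and hence for $\widehat\pi$.

**(b)** Since $\widehat\pi$ maximizes the estimated value over $\Pi$, we have $\sum_if(Z_i,\widehat\pi(x_i))\le0$.

**(c)** We use $u\le\log(1+u)+u^2$, valid for $|u|\le1/2$.

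**(d)** By Lemma 2 and Markov's inequality, the product exceeds $S_\Pi(2N)/\delta=e^{N\lambda^2}$ with probability at most $\delta$.

Thus the event $\mathcal L(\widehat\pi)>\mathcal L(\pi^\circ)+\epsilon(\delta)+2\gamma^HQ_{\max}$ has probability at most $\delta$. Along a sequence of policies with $\mathcal L(\pi^\circ)\downarrow\inf_\Pi\mathcal L$, these events increase to the event that the claim fails. ■

### 4.2 Error Propagation

The following definition and assumptions are those of LGM. Here $\mu$ is the distribution under which performance is measured.

**Definition 5** *The inherent greedy error of $\Pi$ is $d(\Pi,\mathcal G\Pi)=\sup_{\pi\in\Pi}\inf_{\pi'\in\Pi}\mathcal L_\pi(\rho;\pi')$.*

**Assumption 1** *There are constants $C_{\mu,\rho}(s,t)$ such that $\mu(P^*)^s(P^\pi)^t\le C_{\mu,\rho}(s,t)\rho$ for all policies $\pi$ and integers $s,t\ge0$, and $C_{\mu,\rho}=(1-\gamma)^2\sum_{s,t\ge0}\gamma^{s+t}C_{\mu,\rho}(s,t)$ is finite.*

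**Assumption 2** *There is a finite $C_\rho$ such that $p(\cdot|x,a)\le C_\rho\,\rho$ for all $x$ and $a$.*

For two actions and VC-dimension $h$, Theorem 7 of LGM asserts that with probability at least $1-\delta$,

$$\|V^*-V^{\pi_K}\|_{1,\mu}\le\frac{C_{\mu,\rho}}{(1-\gamma)^2}\Big[d(\Pi,\mathcal G\Pi)+2(\epsilon_1+\epsilon_2+\gamma^HQ_{\max})\Big]+2\gamma^KQ_{\max}\tag{2}$$

under Assumption 1, and

$$\|V^*-V^{\pi_K}\|_{\infty}\le\frac{C_{\rho}}{(1-\gamma)^2}\Big[d(\Pi,\mathcal G\Pi)+2(\epsilon_1+\epsilon_2+\gamma^HQ_{\max})\Big]+2\gamma^KQ_{\max}\tag{3}$$

under Assumption 2, where[^2]

$$\epsilon_1=16Q_{\max}\sqrt{\tfrac2N\big(h\log\tfrac{eN}h+\log\tfrac{32K}\delta\big)},\qquad\epsilon_2=8(1-\gamma^H)Q_{\max}\sqrt{\tfrac2{MN}\big(h\log\tfrac{eMN}h+\log\tfrac{32K}\delta\big)}.$$

We now prove a stronger form of Equation 2. Equation 3 is the subject of Section 5.

[^2]: The formula for $\epsilon_1$ presupposes $N\ge h$, since it comes from the estimate $S_\Pi(N)\le(eN/h)^h$. For much smaller $N$, its radicand can be negative. Our bounds in terms of $\epsilon(\cdot)$ hold for every $N$.

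**Theorem 6** *Let $\eta=d(\Pi,\mathcal G\Pi)+\epsilon(\delta/K)+2\gamma^HQ_{\max}$. With probability at least $1-\delta$, for all $\mu$ satisfying Assumption 1,*

$$\|V^*-V^{\pi_K}\|_{1,\mu}\le\frac{C_{\mu,\rho}}{(1-\gamma)^2}\,\eta+2\gamma^KQ_{\max}.$$

*If $|\mathcal A|=2$ and $\Pi$ has VC-dimension $h\le N$, then $\epsilon(\delta/K)\le\epsilon_1/2$. In particular, Equation 2 holds.*

**Remark (comparison with the original bound).** The estimation error falls from $2(\epsilon_1+\epsilon_2)$ to at most $\epsilon_1/2$. The same comparison with $K=1$ shows that Theorem 4 implies Theorem 5 of LGM.

**Remark (origin of the recursion).** Equation 5 below is the pointwise bound used by LGM, which follows the line of Bertsekas and Tsitsiklis (1996) and Munos (2003). We reach it by adding an error term to the classical inequality $V^{\mathcal G\pi}\ge\mathcal TV^\pi$ (see e.g., Puterman, 1994).

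**Proof** Write $V_k=V^{\pi_k}$, $P_k=P^{\pi_k}$, and $\ell_k=\ell_{\pi_k}(\cdot;\pi_{k+1})\ge0$. By Theorem 4 and a union bound, with probability at least $1-\delta$,

$$\int\ell_k\,d\rho\le\eta\qquad\text{for all }0\le k<K.\tag{4}$$

Let $b_k=\mathcal TV_k-V_{k+1}$. Since $V_k\le\mathcal TV_k$,

$$b_k=\ell_k+\gamma P_{k+1}(V_k-V_{k+1})\le\ell_k+\gamma P_{k+1}b_k.$$

As $b_k$ is bounded, iterating gives $b_k\le\sum_{t\ge0}(\gamma P_{k+1})^t\ell_k$. Since $\mathcal T^{\pi^*}V_k\le\mathcal TV_k$, we also have $V^*-V_{k+1}\le\gamma P^*(V^*-V_k)+b_k$. Unrolling this recursion yields

$$0\le V^*-V_K\le2\gamma^KQ_{\max}+\sum_{s=0}^{K-1}\sum_{t\ge0}\gamma^{s+t}(P^*)^s(P_{K-s})^t\ell_{K-1-s}.\tag{5}$$

By Assumption 1 and Equation 4, the $\mu$-integral of the $(s,t)$ term is at most $\gamma^{s+t}C_{\mu,\rho}(s,t)\eta$. Summing proves the bound.

For the last claim, Lemma 3 gives $S_\Pi(2N)\le(2eN/h)^h\le(eN/h)^{2h}$, and so $\epsilon(\delta/K)\le\epsilon_1/2$. ■

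## 5. The $L_\infty$-bound

LGM deduce Equation 3 from Equation 2 by taking $\mu$ to be a point mass and using $C_{\mu,\rho}\le C_\rho$. This inequality can fail. Assumption 2 controls the state distribution only after a transition, whereas the term $s=t=0$ of Assumption 1 concerns $\mu$ itself.

Whenever $C_{\mu,\rho}\le C_\rho$ does hold for all point masses, Theorem 6 gives Equation 3, because its event does not depend on $\mu$. We now examine what happens under Assumption 2 alone.

### 5.1 Counterexample

**Proposition 7** *There are a two-state MDP and a distribution $\rho$ of full support satisfying Assumption 2, and a policy space of VC-dimension one, for which Equation 3 fails with probability one whenever $N=H=K$ is large enough.*

**Proof** Fix $\theta\in(0,1/4)$ and let

$$\mathcal X=\mathcal A=\{0,1\},\qquad\gamma=\tfrac12,\qquad r(x,a)=xa,\qquad\rho(\{1\})=\theta,\qquad p(\cdot|x,a)=\rho.$$

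Assumption 2 holds with $C_\rho=1$. Let $\Pi$ consist of the two policies with $\pi(1)=0$, so that $h=1$.

Every $\pi\in\Pi$ has $V^\pi=0$ and $Q^\pi(x,a)=xa$. Hence $\ell_\pi(x;\pi')=x$ for all $\pi,\pi'\in\Pi$, and $d(\Pi,\mathcal G\Pi)=\theta$. Since $V^*(x)=x+\theta$, the left side of Equation 3 always equals $1+\theta$. For fixed $M$ and $\delta$, the right side tends to $4\theta<1$ as $N=H=K\to\infty$. ■

Since $\theta$ can be arbitrarily small, multiplying the right side of Equation 3 by a constant does not repair it.

### 5.2 Corrected Bound

Only the first action escapes Assumption 2. The intended bound therefore holds for action-values, and for the policy obtained by one exact greedy step, with an additional factor $\gamma$ in both cases.

**Theorem 8** *Let $\eta$ be as in Theorem 6 and $B=C_\rho\eta/(1-\gamma)^2+2\gamma^KQ_{\max}$. Under Assumption 2, the following hold together with probability at least $1-\delta$:*

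1. *$V^*(x)-V^{\pi_K}(x)\le B+\ell_{\pi_{K-1}}(x;\pi_K)-C_\rho\eta$ for every state $x$;*
2. *$\|V^*-V^{\pi_K}\|_{1,\mu}\le B$ for every distribution $\mu\le C_\rho\,\rho$;*
3. *$\|Q^*-Q^{\pi_K}\|_\infty\le\gamma B$ and $\|V^*-V^{\mathcal G\pi_K}\|_\infty\le\gamma B$.*

**Proof** We work on the event of Equation 4. By Assumption 2, the state distribution after one or more transitions is at most $C_\rho\,\rho$. Each term of Equation 5 with $s+t\ge1$ is therefore at most $\gamma^{s+t}C_\rho\eta$ everywhere. The remaining term is $\ell_{K-1}$. Since $\sum_{s+t\ge1}\gamma^{s+t}=(1-\gamma)^{-2}-1$, the first claim follows.

Integrating it gives the second claim, because $\int\ell_{K-1}\,d\mu\le C_\rho\eta$. The choice $\mu=p(\cdot|x,a)$ then gives $0\le Q^*(x,a)-Q^{\pi_K}(x,a)\le\gamma B$.

Finally, the bound on $b_k$ in the proof of Theorem 6, applied to a step with zero loss, shows that $V^{\mathcal G\pi_K}\ge\mathcal TV^{\pi_K}$. Hence

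$$0\le V^*-V^{\mathcal G\pi_K}\le\max_aQ^*(\cdot,a)-\max_aQ^{\pi_K}(\cdot,a)\le\gamma B.\qquad■$$

## 6. Extension to Multiple Actions

The bounds in terms of $\epsilon(\cdot)$ hold for any finite action set, so only the estimate of $S_\Pi(2N)$ changes. The *Natarajan dimension* of $\Pi$ is the largest number of states at each of which one can specify two distinct actions so that $\Pi$ realizes every selection from these pairs.

**Corollary 9** *If $\Pi$ has Natarajan dimension $h$ with $1\le h\le N$, then*

$$\epsilon(\delta)\le8Q_{\max}\sqrt{\frac2N\Big(h\log\frac{e|\mathcal A|N}h+\log\frac1\delta\Big)}.$$

*In particular, Theorem 4 implies the bound in Corollary 14 of LGM.*

**Proof** Let $\kappa=\binom{|\mathcal A|}2$. Equation 6 in Appendix A gives $S_\Pi(2N)\le\kappa^h(2eN/h)^h\le(e|\mathcal A|N/h)^{2h}$. ■

## 7. Conclusions

We proved the weighted performance bound for DPI from one averaging identity, a count of action vectors, and a Bellman recursion. Relative to the original analysis, the argument **1)** handles the states and the rollouts at once, **2)** imports no result from empirical process theory, and **3)** gives a smaller estimation term. It also locates the error in the original $L_\infty$-statement: a bound on the transition densities does not control the loss at the initial state.

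## Appendix A. Proofs

**Proof [Lemma 2]** Let $Z_i'=(x_i',q_i')$, $1\le i\le N$, be a copy of the sample that is independent of the sample and of $\widehat\pi$. Let $F$ be the set of vectors $(a_i,a_i')_{i\le N}=(\pi(x_i),\pi(x_i'))_{i\le N}$ with $\pi\in\Pi$. For $\sigma\in\{-1,1\}^N$, define

$$W_\sigma=\sum_{(a,a')\in F}\ \prod_{i=1}^N\Big(1+\sigma_i\big[f(Z_i',a_i')-f(Z_i,a_i)\big]\Big).$$

All factors are nonnegative. Consider the term of $W_{(1,\dots,1)}$ produced by $\widehat\pi$. By independence of the $Z_i'$, its expectation over the second sample is exactly the product in the lemma. It is therefore enough to bound $\mathbb EW_{(1,\dots,1)}$.

Exchanging $Z_i$ and $Z_i'$ preserves the joint law of the two samples. It also exchanges the coordinates $a_i$ and $a_i'$ in $F$, so its effect on $W_\sigma$ is to reverse the sign $\sigma_i$. Thus all the $W_\sigma$ have the same expectation. Each product averages to $1$ over $\sigma$, and so

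$$\mathbb EW_{(1,\dots,1)}=\mathbb E\Big[2^{-N}\sum_\sigma W_\sigma\Big]=\mathbb E|F|\le S_\Pi(2N).\qquad■$$

**Proof [Lemma 3]** We give the standard induction in the form that also covers several actions (Haussler and Long, 1995). Let $F\subseteq\mathcal A^n$, viewed as a set of functions on $\{1,\dots,n\}$, have Natarajan dimension at most $h$, and let $\kappa=\binom{|\mathcal A|}2$. For two actions, this dimension is the VC-dimension and $\kappa=1$. We claim that

$$|F|\le\sum_{j\le h}\binom nj\kappa^j.\tag{6}$$

If $n=0$ or $h=0$, then $|F|\le1$. Otherwise, let $F'$ be the set of prefixes of length $n-1$ of the vectors in $F$. For each pair of distinct actions $\{a,b\}$, let $F_{ab}$ contain the prefixes that extend in $F$ by both $a$ and $b$.

A prefix with $j$ extensions lies in $\binom j2\ge j-1$ of the sets $F_{ab}$, so $|F|\le|F'|+\sum_{\{a,b\}}|F_{ab}|$. The set $F'$ has dimension at most $h$. Each $F_{ab}$ has dimension at most $h-1$, since in $F$ the last coordinate can be added to any set of coordinates witnessing its dimension. Induction on $n$ and Pascal's rule give Equation 6.

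Finally, for $1\le h\le n$,

$$\sum_{j\le h}\binom nj\le\Big(\frac nh\Big)^h\Big(1+\frac hn\Big)^n\le\Big(\frac{en}h\Big)^h.\qquad■$$
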